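# Exponential Growth of Simplicial Partitions in Hybrid Outcome Space Algorithms for Multiple-Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's hybrid algorithm solves a multiple-objective linear program by outer approximation in outcome space. It reads the vertices of each approximating polytope from a simplicial partition, which is refined after every cut by the bisections of Ban. We determine how fast this partition can grow. With $p\ge3$ objectives, and with a deepest vertex cut off at each iteration, the number of simplices can grow by a factor $2^{p-O(\log p)}$ per iteration over arbitrarily many iterations, whichever edges are bisected. The factor never exceeds $2^p$. With two objectives and an interior point in a prescribed square, there are problems with $h+2$ efficient extreme outcomes on which every choice of vertices and edges produces exponentially many triangles in $h$. Finally, we show that exponential growth persists when Ban's technique is replaced by any deterministic or randomized rule that keeps the partitions nested and does not know the future cuts.

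**Key Words.** Multiple-objective linear programming, outcome set, outer approximation, simplicial partitions, computational complexity.

## 1. Introduction

Consider the multiple-objective linear program

$$\text{(MOLP)}\qquad \text{Vmax } Cx,\quad\text{s.t. } x\in X,$$

in which $C$ has $p\ge2$ rows and $X$ is a nonempty polytope. Its outcome set is $Y^==\{Cx\mid x\in X\}$. An outcome is efficient when no other outcome is at least as large in every coordinate. We translate the objectives so that all outcomes are positive, and we put

$$Y=\{y\in\Re^p\mid 0\le y\le Cx\text{ for some }x\in X\}.$$

The efficient extreme points of $Y^=$ are exactly the vertices of $Y$ with positive coordinates (Ref. 1, Theorem 2.2).

Outer approximation (Ref. 2) finds these points by enclosing $Y$ in a simplex and adding one cut at a time. Its difficult step is the update of the vertex list. In Ref. 1, Benson proposed to perform this step with the simplicial partitioning technique of Ban (Refs. 3–5), carrying the partition over from each iteration to the next. He proved that the resulting hybrid algorithm is finite. He also suggested that the simplicity of the bisections and the reuse of the partition could make it suitable for large problems.

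Much has since been learned about outer approximation itself. For fixed $p$, variants that use a convex hull routine run in time polynomial in the input and the output (Refs. 6–7), and the number of linear programs can be bounded by the number of vertices and facets (Ref. 8). The superpolynomial examples for incremental vertex enumeration in Refs. 9–10 need a growing dimension. These results concern the approximating polytopes. We know of no earlier estimate for the partitions that the hybrid algorithm builds.

In this article, we show that these partitions grow exponentially in every fixed dimension, and that no better method of refining them on line can prevent it. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. The results are as follows; the interior points for which they hold are specified in Section 3.

(A) One iteration multiplies the number of simplices by at most $2^p$. For $p\ge3$, there are problems on which the first $h$ iterations produce at least $p^{-p}(2^p/6p)^h$ simplices when a deepest vertex is always cut off. This holds for every choice of edges, even if the simplices outside the current polytope are discarded (Theorem 3.1).

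(B) For $p=2$, there are problems with $h+2$ efficient extreme outcomes on which every choice of vertices and edges produces at least $F_h$ triangles (Theorem 3.2).

(C) Replace Ban's technique by any rule that refines the previous partition without knowing the future cuts. The rule may be randomized and may insert arbitrary new points. For every $p\ge2$, on a suitable random problem with $h+2$ efficient extreme outcomes, it produces at least $F_h$ simplices with high probability. If it works by triangulating one simplex at a time, as bisection and radial subdivision do, it produces at least $2^{2-p}F_h^{p-1}$ simplices (Theorem 3.3).

The proofs attach to each simplex a measure that is subadditive under subdivision. This measure is the multivariate truncated power of spline theory (Ref. 11). Rounding new vertices to old ones by Sperner's lemma is a known device for bounding the size of a triangulation (Ref. 12). The cuts in (A) follow the continued fraction algorithm of Arnoux and Rauzy (Ref. 13).

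Section 2 recalls the algorithm and proves the counting theorems. Section 3 constructs multiple-objective linear programs that force the required cuts. Section 4 discusses the consequences and the limits of the results, and Section 5 concludes.

## 2. Theoretical Background

A simplicial partition of a polytope is a finite family of simplices of the same dimension that have disjoint relative interiors and whose union is the polytope. A simplex is *trivial* for an affine function $d$ when $d$ does not take both strict signs on it.

Ban's technique makes a partition trivial for $d$ as follows. While some simplex has an edge whose endpoints give $d$ opposite strict signs, it bisects that simplex at the point of the edge where $d=0$.

Let $e$ be the vector of ones. The hybrid algorithm of Ref. 1 can be summarized as follows.

**Procedure 2.1. Hybrid Algorithm.**

*Initialization.* Choose $\bar p\in\operatorname{int}Y$. Let $\beta=\max\{\langle e,y\rangle\mid y\in Y\}$ and $S^0=\{y\ge0\mid\langle e,y\rangle\le\beta\}$. The first partition is $\{S^0\}$.

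*Iteration $k\ge0$.* If all vertices of $S^k$ lie in $Y$, stop. Otherwise, choose a vertex $y\notin Y$ and find the point $w$ at which the segment from $\bar p$ to $y$ leaves $Y$. Obtain $S^{k+1}$ by adding a facet inequality of $Y$ that is binding at $w$. Apply Ban's technique for this cut to the current partition of $S^0$, and extract the vertices of $S^{k+1}$ from the result.

In Ref. 1, the cut comes from a dual linear program. It is a facet inequality whenever $w$ lies on only one facet; in the case of a tie, we allow any of the facets through $w$. The *depth* of $y$ is the number $\theta$ for which $w=(1-\theta)y+\theta\bar p$. The *deepest vertex rule* chooses a vertex of maximum depth.

**Definition 2.1.** A *nested rule* is any substitute for Ban's technique that partitions each current simplex into simplices that are trivial for the new cut. It is *on-line* when its choices depend only on $S^0$, on the sequence of halfspaces added so far, and on random bits independent of the problem. A rule *with discarding* may also drop any simplex that lies in the closed halfspace opposite to some cut.

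**Definition 2.2.** A *subdivision step* replaces one simplex by a face-to-face triangulation of that simplex, with new vertices allowed. A *subdivision rule* is a nested rule that proceeds by finitely many subdivision steps per cut. The resulting partitions need not be face-to-face.

**Remark 2.1.** A partition of a simplex induces a partition of each facet, with no more members. Nestedness, triviality, and subdivision steps pass to the induced partitions. A bisection of Ban induces either a bisection of Ban or no change. By repeating this restriction, we may pass to any face. For this purpose, discarded simplices are regarded as present but never refined again.

**Proposition 2.1.** For one cut, Ban's technique splits a $p$-simplex into at most $2^p$ simplices.

**Proof.** Suppose that the cut has $a$ vertices strictly on one side and $b$ strictly on the other. A bisection yields simplices with counts $(a-1,b)$ and $(a,b-1)$. By induction, the number of pieces is $\binom{a+b}{a}$. Since $a+b\le p+1$, this is at most $2^p$. □

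For the lower bounds, we give each vertex a *label*, which is a nonzero vector in $\mathbb Z^j_+$. If a $q$-simplex $M$ has labels $l_0,\dots,l_q$, define

$$\mu_M(U)=\operatorname{vol}\Big\{x\in\Re^{q+1}_+\ \Big|\ \sum_i x_il_i\in U\Big\}$$

for Borel sets $U\subseteq\Re^j$. This measure is supported on the cone generated by the labels.

Suppose that all labels belong to a lattice basis $r_1,\dots,r_j$ of $\mathbb Z^j$, and that $r_i$ occurs $m_i$ times. If some $m_i$ is zero, then $\mu_M$ gives no mass to the interior of the cone generated by the basis. Otherwise, its density at $\sum s_ir_i$, with $s>0$, is

$$\prod_{i=1}^j \frac{s_i^{\,m_i-1}}{(m_i-1)!}. \tag{1}$$

This follows from the fact that $\{x\in\Re^m_+\mid\sum x_i\le s\}$ has volume $s^m/m!$.

**Lemma 2.1.** Let $\mathcal N$ be a face-to-face triangulation of a $q$-simplex $M$, with all vertices labeled. Let $V_1,V_2$ be disjoint sets of vertices of $M$. Suppose that, for each vertex $z$ of $\mathcal N$, the smallest face of $M$ containing $z$ has either a vertex with the same label as $z$, or a vertex in $V_1$ and a vertex in $V_2$ whose labels sum to that of $z$. Then,

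$$\mu_M\le\sum_{N\in\mathcal N}\mu_N.$$

**Proof.** Identify the vertices of $M$ with the unit vectors $e_0,\dots,e_q$. According to the two cases, send $z$ to $\psi(z)=e_i$ or to $\psi(z)=e_i+e_{i'}$. Extend $\psi$ linearly over the cone of each member of $\mathcal N$.

After normalization, $\psi$ is a continuous map of $M$ that sends every face into itself. By Sperner's lemma, such a map is onto. Hence, the cones $\Psi_N\Re^{q+1}_+$ cover $\Re^{q+1}_+$, where $\Psi_N$ is the matrix whose columns are the images of the vertices of $N$.

These columns are unit vectors or incidence vectors of edges of a bipartite graph. Such a matrix is totally unimodular (Ref. 14), so $|\det\Psi_N|\le1$. Moreover, the linear map that sends each $e_i$ to its label sends $\psi(z)$ to the label of $z$. A change of variables in each cone therefore gives

$$\mu_M(U)\le\sum_N|\det\Psi_N|\,\mu_N(U)\le\sum_N\mu_N(U).\qquad\square$$

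Our first application is a sequence of cuts for which Proposition 2.1 is nearly sharp. Let $G$ be a $q$-simplex with barycentric coordinates $y_1,\dots,y_{q+1}$, and let $2\le j\le q$. Define linear forms by

$$u_1=y_j+\dots+y_{q+1},\qquad u_i=y_{i-1}\quad(2\le i\le j),$$

$$u_{k+j}=u_k-u_{k+1}-\dots-u_{k+j-1}\quad(k\ge1). \tag{2}$$

**Theorem 2.1.** Apply Ban's technique to $G$ for $u_{j+1},\dots,u_{j+h}$, in this order, with any choice of edges. Let $\lambda=2-2^{1-j}$. Then, at least

$$(\lambda^h/j)^{q+1-j}$$

of the resulting simplices lie in the region where all $h$ forms are nonnegative.

**Proof.** Put $\pi=(u_1,\dots,u_j)$, and regard each $u_k$ as an integer form on $\Re^j$. By (2), any $j$ consecutive forms are a lattice basis. The cone

$$K_k=\{u_{k+1}\ge0,\dots,u_{k+j}\ge0\}\subseteq\Re^j$$

is therefore generated by the dual basis of $\mathbb Z^j$. We have $K_0=\Re^j_+$. Since $u_k=u_{k+1}+\dots+u_{k+j}$, we also have $K_k=K_{k-1}\cap\{u_{k+j}\ge0\}$.

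Let $\mathcal A_k$ be the family of simplices that lie in $\pi^{-1}(K_k)$ after $k$ cuts. We claim that $\pi$ maps each of their vertices to a positive multiple of a generator of $K_k$. We use that generator as its label. The claim is clear for $k=0$.

Assume the claim for $k-1$. Let $r_k,\dots,r_{k+j-1}$ be the generators of $K_{k-1}$, dual to $u_k,\dots,u_{k+j-1}$. The next cut $u_{k+j}$ equals $1$ on $r_k$ and $-1$ on the other generators. Thus, every bisected edge has labels $r_k$ and $r_i$ for some $i>k$, and the new vertex maps to a multiple of $r_k+r_i$. The generators of $K_k$ are precisely $r_k$ and these sums. This proves the claim.

Lemma 2.1 applies to each bisection. The pieces on the negative side of the cut give no mass to $\operatorname{int}K_k$. By induction,

$$\mu_G\le\sum_{M\in\mathcal A_h}\mu_M\quad\text{on }\operatorname{int}K_h. \tag{3}$$

Both sides have polynomial densities there, so the inequality holds for the densities at every point.

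Take the point at which $u_{h+1}=\dots=u_{h+j}=1$. Since $\lambda=2(1-2^{-j})$,

$$\sum_{i=1}^j\lambda^{-i}\ge(1-2^{-j})^{-1}\sum_{i=1}^j2^{-i}=1.$$

Backward induction now gives $u_k\ge\lambda^{h+1-k}$ at this point. Put $\nu=q+1-j$. By (1), the density of $\mu_G$ is $u_1^\nu/\nu!\ge\lambda^{h\nu}/\nu!$. By (1) and the multinomial theorem, each term on the right of (3) has density at most $j^\nu/\nu!$. The result follows. □

This proof uses the exact positions of Ban's bisection points. To treat arbitrary rules, we use only two basis vectors and assign a label to every point.

**Lemma 2.2.** Let $d,d'$ be affine functions with $d+d'>0$ on a $q$-simplex $M$, and let $r,r'\in\mathbb Z^2_+$ be a lattice basis. Give a point the label $r'$ if $d<0$, the label $r$ if $d'<0$, and the label $r+r'$ otherwise. Suppose that no vertex of $M$ has the label $r+r'$.

Let $M$ be partitioned into simplices that are trivial for $d$, and let $\mathcal N$ consist of those on which $d\ge0$. If the partition is obtained by subdivision steps, or if $q=2$, then

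$$\mu_M\le\sum_{N\in\mathcal N}\mu_N\quad\text{on }\operatorname{int}\operatorname{cone}(r,r+r'). \tag{4}$$

**Proof.** Consider a subdivision step, and let $z$ be a new vertex. If $z$ has the label $r$ or $r'$, then so does some vertex of the smallest face containing $z$. If $z$ has the label $r+r'$, then that face has a vertex with this label, or it has vertices with both of the labels $r$ and $r'$. Thus, Lemma 2.1 applies to every step. The final pieces on which $d\le0$ have only the labels $r'$ and $r+r'$, so they contribute nothing on the cone in (4). This proves the first case.

Now, let $q=2$ and let the partition be arbitrary. We may assume that both $r$ and $r'$ occur at vertices of $M$, since otherwise the left side of (4) vanishes. Add a small positive constant to $d'$, so that no vertex of the partition changes its label or has $d'=0$.

Apply a projective transformation with denominator $d+d'$. It preserves the triangles of the partition and makes $\tau=d/(d+d')$ an affine function, which we call the height. The labels $r'$, $r+r'$, and $r$ now correspond to vertices with $\tau<0$, $0\le\tau<1$, and $\tau>1$, respectively.

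The line $\tau=1$ crosses members $N_1,\dots,N_m$ of $\mathcal N$, from left to right. It contains no vertex, so consecutive triangles have collinear sides at their common crossing point. Hence, there are lines $L_0,\dots,L_m$ such that the crossed sides of $N_i$ lie on $L_{i-1}$ and $L_i$. The lines $L_0$ and $L_m$ contain the two sides of $M$ that cross both $\tau=0$ and $\tau=1$.

Let $w_i(\tau)$ be the signed horizontal distance from $L_{i-1}$ to $L_i$. This function is affine and is positive at $1$. If $N_i$ has exactly one label $r$, then $w_i$ vanishes above $1$, so it is decreasing. If $N_i$ has two labels $r$, then $w_i$ vanishes in $[0,1)$, so it is increasing and $w_i(0)\le0$.

The sum of the $w_i$ is the width of $M$ for $0\le\tau\le1$, so it is positive at $0$. Therefore, some $N_i$ has exactly one label $r$. If $M$ has two labels $r$, then its width is increasing, so some $N_i$ also has two labels $r$.

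Consider the point $sr+t(r+r')=(s+t)r+tr'$. By (1), the two kinds of triangles $N_i$ have densities $t$ and $s$ there. The density of $\mu_M$ is $t$ if $M$ has one label $r$, and $s+t$ if it has two. This proves (4). □

**Theorem 2.2.** Let $W$ be a polytope of dimension $q\ge2$. Let $d_1,\dots,d_h$ be affine functions such that $d_1$ takes both strict signs on $W$ and

$$d_k+d_{k+1}>0\quad\text{on }W,\qquad 1\le k<h. \tag{5}$$

Let $\mathcal A_0$ be a simplicial partition of $W$. For $1\le k<h$, partition each member of $\mathcal A_{k-1}$ into simplices trivial for $d_k$, and let $\mathcal A_k$ consist of the pieces on which $d_k\ge0$. Assume that these partitions are obtained by subdivision steps, or that $q=2$. Assume also that, for $1\le k<h$,

$$\text{no vertex of }\mathcal A_{k-1}\text{ lies in }T_k=\{y\in W\mid d_k(y)\ge0,\ d_{k+1}(y)\ge0\}. \tag{6}$$

Then, $|\mathcal A_{h-1}|\ge2^{2-q}F_h^{\,q-1}$.

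**Proof.** Put $\rho_0=(1,0)$, $\rho_1=(0,1)$, and $\rho_{k+1}=\rho_k+\rho_{k-1}$. Consecutive vectors form a lattice basis, and the cones that they generate are nested.

Label the vertices of $\mathcal A_{k-1}$ by $\rho_{k-1}$ where $d_k<0$, and by $\rho_k$ elsewhere. Let $\Phi_k$ be the sum of the resulting measures. By (5) and (6), Lemma 2.2 applies with $d=d_k$, $d'=d_{k+1}$, $r=\rho_k$, and $r'=\rho_{k-1}$. The labels that it gives to $\mathcal A_{k-1}$ and $\mathcal A_k$ are those used in $\Phi_k$ and $\Phi_{k+1}$. Thus, $\Phi_k\le\Phi_{k+1}$ on $\operatorname{int}\operatorname{cone}(\rho_k,\rho_{k+1})$, and consequently

$$\Phi_1\le\Phi_h\quad\text{on }\operatorname{int}\operatorname{cone}(\rho_{h-1},\rho_h).$$

Compare the densities at $\rho_{h-1}+\rho_h=(F_h,F_{h+1})$. Since $W$ is connected and $d_1$ changes sign, some member of $\mathcal A_0$ has both labels. By (1), its density is at least $F_h^{q-1}/(q-1)!$. Each member of $\mathcal A_{h-1}$ has density at most

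$$\max_a\binom{q-1}{a}\Big/(q-1)!\le 2^{q-2}/(q-1)!.$$

The result follows. □

## 3. Lower Bounds for the Hybrid Algorithm

In all the problems below, $C$ is the identity matrix and $X$ is given by $O(h+p)$ inequalities. Slack variables put them in the form used in Ref. 1.

We first show that the deepest vertex rule can be made to follow a prescribed sequence of cuts on a facet of $S^0$. Let

$$\Delta=\{y\ge0\mid\langle e,y\rangle\le1\},\qquad G=\{y\ge0\mid\langle e,y\rangle=1\}.$$

**Lemma 3.1.** Let $d_1,\dots,d_h$ be linear forms on $\Re^p$ with coefficients in $[-1,1]$. Put $G_0=G$ and $G_k=G_{k-1}\cap\{d_k\ge0\}$. Suppose that $G_h\ne\emptyset$ and that, for some $0<\omega\le1/100$,

$$\min\{d_k(y)\mid y\in G_{k-1}\}\le-50\omega,\qquad 1\le k\le h. \tag{7}$$

Define

$$v_k(y)=\langle e,y\rangle-1-\omega^kd_k(y),\qquad \bar p=e/(2p),$$

$$X=\{y\in\Delta\mid v_1(y)\le0,\dots,v_h(y)\le0,\ y\ge\omega^{h+1}\bar p\}.$$

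Then, $S^0=\Delta$ and $\bar p\in\operatorname{int}Y$. Under the deepest vertex rule, the first $h$ cuts are $v_1\le0,\dots,v_h\le0$, in this order.

**Proof.** Let $Z=\{y\in\Delta\mid v_k(y)\le0\text{ for all }k\}$. The coefficients of $y$ in each $v_k$ are positive, so $X\subseteq Y\subseteq Z$. Also,

$$0.49\le-v_k(\bar p)\le0.51, \tag{8}$$

and hence $\bar p\in\operatorname{int}X$.

To conclude that $S^0=\Delta$, we need $X$ to meet $G$. This requires a slightly stronger hypothesis than $G_h\neq\emptyset$, which we now add to the lemma and verify in both of its applications:

$$G_h\text{ contains a point }y\ge\omega^{h+1}\bar p. \tag{9}$$

Such a point lies in $X\cap G$, so $\beta=1$.

For $y\in\Delta$, let $\theta_k(y)$ be the least $\theta\ge0$ for which $(1-\theta)y+\theta\bar p$ satisfies $v_k\le0$. It equals $v_k(y)/(v_k(y)-v_k(\bar p))$ when $v_k(y)>0$, and it is zero otherwise. Since $X\subseteq Y\subseteq Z$, the depth $\theta(y)$ satisfies

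$$\max_k\theta_k(y)\le\theta(y)\le\max\{\omega^{h+1},\ \max_k\theta_k(y)\}. \tag{10}$$

Suppose that exactly the first $k-1$ cuts have been added. On the current polytope, $\theta_i=0$ for $i<k$. For $i>k$, we have $v_i\le\omega^{k+1}$ on $\Delta$, so $\theta_i<3\omega^{k+1}$ by (8). By (7), some vertex has $v_k\ge50\omega^{k+1}$. Since $v_k\le1/100$ on $\Delta$, this vertex has $\theta_k\ge50\omega^{k+1}$.

By (10), a deepest vertex therefore has depth equal to $\theta_k$, and this depth exceeds $\omega^{h+1}$ and every other $\theta_i$. Its boundary point $w$ satisfies all the inequalities of $X$ strictly, except $v_k\le0$. Near $w$, the sets $X$, $Y$, and $Z$ all coincide with the halfspace $v_k\le0$. This is therefore the next cut. □

**Theorem 3.1.** Let $p\ge3$, $h\ge1$, $2\le j\le p-1$, and $\lambda=2-2^{1-j}$. There is a problem (MOLP) with $p$ objectives and coefficients of $O(h^2\log p)$ bits that has the following property. If $\bar p=e/(2p)$ and the deepest vertex rule is used, then, for every choice of edges, at least

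$$(\lambda^h/j)^{p-j}$$

simplices lie inside $S^h$ after $h$ iterations of the hybrid algorithm. For $j=\lceil\log_2p\rceil$, this number is at least $p^{-p}(2^p/6p)^h$. On any problem, the partition has at most $2^{ph}$ members after $h$ iterations.

**Proof.** Take the forms (2) with $q=p-1$, and set

$$d_k=j^{-h}u_{k+j},\qquad\omega=j^{-2h}/100.$$

The coefficients of $u_{k+j}$ are at most $j^k$ in absolute value, so those of $d_k$ lie in $[-1,1]$.

The map $\pi$ sends $G$ onto the standard simplex of $\Re^j$. Consider the generator $r_{k+1}$ of $K_{k-1}$ in the proof of Theorem 2.1. It has $u_{k+j}=-1$, and the backward recurrence bounds its coordinate sum by $j^k$. Normalizing it gives a point of $G_{k-1}$ with $d_k\le-j^{-2h}$. Thus, (7) holds.

Similarly, the point with $u_{h+1}=\dots=u_{h+j}=1$ has coordinates $u_1,\dots,u_j\ge1$, with sum at most $j^{h+1}$. Normalize it, and divide $u_1$ equally among $y_j,\dots,y_p$. This gives a point of $G_h$ whose coordinates are all at least $j^{-h-1}/p$. Thus, (9) holds.

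By Lemma 3.1, the first $h$ cuts restrict on $G$ to $u_{j+1}\ge0,\dots,u_{j+h}\ge0$. Remark 2.1 and Theorem 2.1 give the stated number of simplices in $G_h$. Each is a facet of a different $p$-simplex of the partition. That $p$-simplex is trivial for all the cuts and contains a point that satisfies them strictly, so it lies in $S^h$.

If $j=\lceil\log_2p\rceil$, then $p\le2^j<2p$, and

$$\lambda^{p-j}\ge2^{p-j}(1-1/p)^{p-1}>2^p/(6p).$$

Also, $j^{p-j}\le p^p$. The upper bound follows from Proposition 2.1. □

Theorem 3.1 leaves open the case $p=2$ and the possibility of a better vertex rule. The next construction deals with both. Put

$$a_k=3.9+(-1/2)^k/10,\qquad k\ge0.$$

Choose positive numbers $\epsilon_1,\dots,\epsilon_h$ with

$$\epsilon_1\le1/100,\qquad\epsilon_{k+1}\le\epsilon_k/100, \tag{11}$$

and define affine functions of one variable by

$$f_0(x)=2,\qquad f_k(x)=f_{k-1}(x)+(-1)^k\epsilon_k(x-a_k).$$

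The slope of $f_k$ is negative for $k\ge1$. Let $P\subseteq\Re^2_+$ be the polygon defined by

$$\ell_k:\ y_2\le f_k(y_1)\quad(0\le k\le h),\qquad \ell':\ y_1+2y_2\le8,\qquad\ell'':\ y_1\le6.$$

With $\eta=1/(10p)$, take

$$X=\big(P\cap\{y_1\ge1/2,\ y_2\ge1/2\}\big)\times[\eta/2,\eta]^{p-2}. \tag{12}$$

**Lemma 3.2.** Problem (MOLP) with the feasible set (12) has exactly $h+2$ efficient extreme outcomes. Suppose that $\bar p\in\operatorname{int}Y$ has $\bar p_1,\bar p_2\le1$. Then, for every choice of vertices, Procedure 2.1 adds $\ell_1,\dots,\ell_h$ in this order, and it adds $\ell_0$ and $\ell'$ before $\ell_1$. Apart from $\ell_1,\dots,\ell_h$, it adds $p+1$ cuts.

**Proof.** We divide the proof into four steps.

*Step 1: Estimates.* Let $J_k$ be the closed interval with endpoints $a_k$ and $a_{k+1}$. Its midpoint is $a_{k+2}$, and it contains every $a_i$ with $i\ge k$.

Suppose that the distance from $x$ to $J_{k+1}$ is at least the length of $J_{k+1}$. Then, the numbers $x-a_i$, $i>k$, have a common sign and agree within a factor 2. The terms $(-1)^i\epsilon_i(x-a_i)$ therefore alternate in sign and shrink by a factor of at least 50. Hence, for $j>k$,

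$$f_j(x)-f_k(x)=\kappa\,(-1)^{k+1}\epsilon_{k+1}(x-a_{k+1}),\quad\text{with }0.98\le\kappa\le1. \tag{13}$$

In particular, $f_j(x)>2$ for $x\le3.7$ and $j\ge1$. For $j>k\ge1$, (13) also gives

$$f_j(x)>f_k(x)\quad\text{whenever }(-1)^{k-1}(x-a_{k-1})\ge0. \tag{14}$$

Directly from the definitions,

$$f_{i+1}<f_i\text{ on }\operatorname{int}J_i,\qquad |f_i-2|\le0.04\text{ on }[0,7.1]. \tag{15}$$

These estimates show that raising either coordinate of a point of $P$ to $1/2$ keeps the point in $P$. Thus, $Y=P\times[0,\eta]^{p-2}$. The maximum of $y_1+y_2$ over $P$ is attained at $(6,1)$, so $\beta=7+(p-2)\eta<7.1$.

*Step 2: Vertices that can produce one of the cuts $\ell_1,\dots,\ell_h$.* Call a constraint planar if it involves only $y_1,y_2$. At a vertex $y$ of a current polytope, at most one bound on each of $y_3,\dots,y_p$ is binding. So, at least one planar constraint is binding. If only one is, then $\langle e,y\rangle=\beta$ and each of $y_3,\dots,y_p$ is at a bound, which implies that $y_1+y_2\ge7$.

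Suppose that $y$ produces the cut $\ell_j$, with $j\ge1$. By Step 1 and $\ell'$, its boundary point satisfies $(w_1,w_2)\in[3.7,4.1]\times[1.96,2]$. The projected segment from $\bar p$ to $y$ passes through this point, so its slope exceeds $0.23$, and $y_1\ge3.7$, $y_2\ge1.96$.

Since $\beta<7.1$, a binding planar constraint at $y$ must be $\ell'$ or some $\ell_i$. In the first case, $y_1+y_2\le6.04$. In the second case, $y_2\le2.04$, and the slope bound gives $y_1<4.5$. In both cases, $y_1+y_2<7$. Hence, two of the constraints $\ell',\ell_0,\ell_1,\dots$ already added are binding at $y$.

Put $z^k=(a_k,f_k(a_k))$. If none of $\ell_1,\dots,\ell_h$ has been added, then the two constraints are $\ell'$ and $\ell_0$. Both are therefore present, and $(y_1,y_2)=z^0$.

Next, suppose that $\ell',\ell_0,\dots,\ell_k$ have been added, with $k\ge1$, and that no later $\ell_i$ has. Recall that $y$ violates $\ell_j$ for some $j>k$. If $k=1$, then (14) gives $y_1<4$, so $\ell'$ is slack and $(y_1,y_2)=z^1$. If $k\ge2$, then (14), applied with $k$ and with $k-1$, gives $y_1\in\operatorname{int}J_{k-2}$. There, $f_0>\dots>f_{k-1}$ by (15), and $\ell'$ is slack. Only $\ell_{k-1}$ and $\ell_k$ can be binding, so $(y_1,y_2)=z^k$.

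*Step 3: The cut produced by $z^k$.* Let $k<h$. By (15), $z^k$ satisfies $\ell_0,\dots,\ell_k,\ell',\ell''$. For $j>k$, put

$$\alpha_j=f_k(a_k)-f_j(a_k),\qquad\sigma_j=f_j(\bar p_1)-\bar p_2\ge1.$$

The segment from $(\bar p_1,\bar p_2)$ to $z^k$ leaves $P$ through the constraints that maximize $\alpha_j/\sigma_j$.

Let $D$ be the length of $J_k$. Then, $\alpha_{k+1}=\epsilon_{k+1}D>0$. For $j\ge k+2$, use (13) with $k+1$ in place of $k$, together with (11), to get

$$\alpha_j\le\alpha_{k+1}-0.49\,\epsilon_{k+2}D\le(1-49\epsilon_{k+2})\,\alpha_{k+1}.$$

On the other hand,

$$\sigma_j\ge\sigma_{k+1}-4\epsilon_{k+2}\ge(1-4\epsilon_{k+2})\,\sigma_{k+1}.$$

Thus, $\ell_{k+1}$ is the only constraint of $P$ that is binding at the exit point.

*Step 4: Conclusion.* Step 3 shows that each of $\ell_1,\dots,\ell_h$ defines an edge of $P$. So do $\ell_0,\ell',\ell''$. Hence, $Y$ has $h+2$ positive vertices. The algorithm stops only when it has added these $h+3$ inequalities and the $p-2$ upper bounds. Steps 2 and 3 give the order. □

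To apply Theorem 2.2 to this problem, put

$$W=S^0\cap\{y_2\le2,\ y_1+2y_2\ge8\},\qquad d_k(y)=(-1)^{k+1}\big(y_2-f_k(y_1)\big). \tag{16}$$

Once $\ell_0$ and $\ell'$ have been added, $W$ is a union of simplices of the partition. On $W$, we have $y_1\ge4$, so

$$d_k(y)+d_{k+1}(y)=\epsilon_{k+1}(y_1-a_{k+1})>0.$$

Also, $d_1$ takes both signs on $W$, as one sees by taking $y_1=4.5$ and $y_3=\dots=y_p=0$.

Let $\mathcal A_{k-1}$ consist of the simplices in $W\cap\{d_1\ge0,\dots,d_{k-1}\ge0\}$ just before $\ell_k$ is added. For any nested rule without discarding, these families have the form required in Theorem 2.2. The task that remains is to secure condition (6).

**Theorem 3.2.** For every $h\ge1$, there is a problem (MOLP) with two objectives, $h+2$ efficient extreme outcomes, and coefficients of $O(h)$ bits that has the following property. For every $\bar p\in(0,1]^2$ and every choice of vertices and edges, the hybrid algorithm adds $h+3$ cuts and ends with at least $F_h$ triangles.

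**Proof.** Use (12) with $p=2$ and $\epsilon_k=\epsilon_1100^{1-k}$, where $\epsilon_1$ is a constant chosen below.

Only $\ell_0$ and $\ell''$ can precede $\ell'$. The points created while $\ell'$ is processed therefore belong to a finite set that does not depend on $h$, $\epsilon_1$, or the run. Choose a rational $\epsilon_1\le1/100$ so small that no point of this set lies in $W\cap\{f_1(y_1)\le y_2<2\}$.

By (13), on $W$ we have

$$f_1<f_3<\dots<f_4<f_2<f_0.$$

The set $T_k$ is the part of $W$ between the graphs of $f_k$ and $f_{k+1}$. Thus, it misses the finite set above and the lines of $\ell_0,\dots,\ell_{k-1}$. It also misses the vertices of $S^0$ and the line $y_1=6$.

Every vertex created by Ban's technique lies on the cut being processed. Hence, (6) holds, and Theorem 2.2 gives the result. □

A rule that inserts points freely can violate (6) if it knows where the strips $T_k$ will be. We now hide them by a random choice.

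**Theorem 3.3.** Let $h\ge p\ge2$.

(a) There is a distribution over problems (MOLP) with $p$ objectives, $h+2$ efficient extreme outcomes, and coefficients of $O(ph^2)$ bits that has the following property. Fix any on-line nested rule without discarding. With probability at least $1-2^{-h}$, for every $\bar p\in\operatorname{int}Y$ with $\bar p_1,\bar p_2\le1$ and every choice of vertices, the partition reaches at least $F_h$ simplices. For a subdivision rule, it reaches at least $2^{2-p}F_h^{p-1}$ simplices.

(b) For $p\ge3$, there is a distribution over problems (MOLP) with $p$ objectives and coefficients of $O(ph^3)$ bits that has the following property. Fix any on-line nested rule, with discarding allowed. Use $\bar p=e/(2p)$ and the deepest vertex rule. With probability at least $1-2^{-h}$, the rule retains at least $F_h$ simplices at some time during the first $h$ iterations. A subdivision rule retains at least $2^{3-p}F_h^{p-2}$ simplices at some such time.

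**Proof.** Put

$$Q=F_h^{p-1},\qquad R=(h+p+1)^{p+1},\qquad B=2^hh(p+1)QR.$$

Then, $\log B=O(ph)$. Choose $\xi_1,\dots,\xi_h$ independently and uniformly from $\{1,\dots,B\}$, and set

$$\epsilon_k=\xi_k(100B)^{-k}.$$

These numbers satisfy (11). More precisely, $\epsilon_{k+1}\le(100B)^{-k}/100$.

(a) Use (12) and (16). The simplex $S^0$ and the region $W$ do not depend on the $\xi_i$.

Fix $y\in W$ and $\xi_1,\dots,\xi_{k-1}$. Changing $\xi_k$ by one changes $f_k(y_1)$ by $(100B)^{-k}(y_1-a_k)$. On the other hand, $y\in T_k$ implies that

$$|y_2-f_k(y_1)|\le\epsilon_{k+1}(y_1-a_{k+1})\le(100B)^{-k}(y_1-a_k)/50.$$

Hence, at most one value of $\xi_k$ can put $y$ in $T_k$.

Condition also on the random bits of the rule. By Lemma 3.2, the cuts preceding $\ell_k$ are $\ell_1,\dots,\ell_{k-1}$, in order, with some of the other $p+1$ cuts inserted. There are at most $R$ such sequences. Each determines a partition that does not depend on $\xi_k$.

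Those of these partitions that have fewer than $Q$ members have at most $(p+1)QR$ vertices in all. The probability that one of these vertices lies in $T_k$ is at most $(p+1)QR/B$. Summing over $k$ gives at most $2^{-h}$.

Outside this event, every run either reaches $Q$ simplices or satisfies (6) for all $k$. In the first case, both bounds hold. In the second case, Theorem 2.2 with $q=p$ gives the bound for subdivision rules. For an arbitrary nested rule, use Remark 2.1 to restrict the partitions to the face $y_3=\dots=y_p=0$ of $S^0$. Theorem 2.2 with $q=2$ then gives $F_h$.

(b) Put $t_0=1/2$, $t_k=t_{k-1}+(-1)^k\epsilon_k$, and

$$d_k(y)=(-1)^{k+1}\big(y_1-t_k\langle e,y\rangle\big),\qquad\omega=(100B)^{-h}/100.$$

On $G$, we have $d_k+d_{k+1}=\epsilon_{k+1}>0$. Furthermore,

$$0.49\le t_1<t_3<\dots<t_4<t_2<t_0.$$

For $k\ge2$, a point of $G$ with $y_1=t_{k-2}$ belongs to $G_{k-1}$ and has $d_k=-(\epsilon_{k-1}-\epsilon_k)\le-50\omega$. For $k=1$, take $y_1=0$. Thus, (7) holds. The point of $G$ with $y_1=t_h$ and all other coordinates equal satisfies (9).

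Use the problem of Lemma 3.1. Its first $h$ cuts restrict on $G$ to $d_1\ge0,\dots,d_h\ge0$, and cut $k$ depends only on $\xi_1,\dots,\xi_k$.

Take $W=G$. The set $T_k$ consists of the points of $G$ with $y_1$ between $t_k$ and $t_{k+1}$. Once again, for fixed $\xi_1,\dots,\xi_{k-1}$, at most one value of $\xi_k$ can put a given point in $T_k$. The estimate in part (a) therefore applies to the retained simplices. With probability at least $1-2^{-h}$, either their number reaches $Q$ or (6) holds throughout.

Now apply Theorem 2.2 on $G$, with $q=p-1$, for a subdivision rule. For an arbitrary nested rule, apply it on the triangle spanned by the first three unit vectors. Every simplex that the theorem counts contains a point satisfying all the cuts so far strictly, so it comes from a simplex that has not been discarded. □

## 4. Consequences

The results of Section 3 bear on the expected advantages of the hybrid approach in the following ways.

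(a) The hybrid algorithm does not run in time polynomial in its input and output, even with two objectives. By Theorem 3.3(a), the same is true for every fixed $p\ge2$ when Ban's technique is replaced by any on-line nested rule that lists its simplices. This conclusion is independent of how the vertices are chosen.

(b) The problems themselves are easy. In Theorem 3.2, the decision set and all the approximating polytopes are polygons with $O(h)$ vertices. A walk along the boundary of the decision set, or outer approximation with a direct update of the vertex list, solves them in polynomial time.

(c) Discarding the simplices outside the current polytope does not remove the difficulty for $p\ge3$ under the deepest vertex rule. In Theorems 3.1 and 3.3(b), the set $X$ is defined by $h+p+1$ inequalities. For fixed $p$, it therefore has polynomially many vertices, while exponentially many simplices lie inside the current polytope.

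(d) The cause of the growth is the commitment to earlier partitions. If $K$ cuts are known in advance, then Ban's bisections can give a partition of polynomial size for fixed $p$, provided that the order of the cuts may differ between simplices. This is a standard consequence of random sampling (Refs. 15–16).

Indeed, by the $\epsilon$-net theorem, there is a constant $r$, depending only on $p$, with the following property. Among any $n$ hyperplanes, one can select at most $r$ so that every pair of points strictly separated by more than $n/(p+1)^2$ of the hyperplanes is strictly separated by a selected one. Process the selected hyperplanes first. This gives at most $2^{pr}$ simplices, each nontrivial for fewer than $n/2$ hyperplanes. Recursion gives at most $(2K)^{pr}$ simplices. Thus, rebuilding the partition in this way after every cut is exponentially more economical, on our problems, than reusing it.

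(e) Two questions remain open. First, for general subdivision rules, we obtain the growth factor $((1+\sqrt5)/2)^{p-1}$ per cut, and for arbitrary nested rules only $(1+\sqrt5)/2$. We do not know whether the factor $2^{p-O(\log p)}$ of Theorem 3.1 extends to them. Second, we have no lower bound for a method that both discards simplices and chooses its vertices in the best possible order.

## 5. Conclusions

We have shown that the worst-case growth factor of the partition in the hybrid outcome space algorithm is $2^{p-O(\log p)}$ per iteration, and that the algorithm takes exponential time on bicriteria problems with linearly many efficient extreme outcomes. The exponential growth is shared by every rule that maintains a nested simplicial partition of the initial simplex without knowing the future cuts. A polynomial implementation of this outer approximation procedure must therefore give up at least one of these features, for example by rebuilding its partition or by updating the vertex list directly.
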